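# Nyström Approximation on Manifolds with Arbitrary Transport-Compatible Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sketch of a tangent space is intrinsic when parallel transport preserves its law. The existing error analysis of Riemannian Nyström approximation covers one such law, the Haar–Grassmann law. We prove an error bound for every transport-compatible sketch on every irreducible Riemannian manifold. Up to universal constants, the sketch obeys the operator-norm bound of a Gaussian sketch of size $m$, where $m$ is computed from its partial Ricci curvature. The columns may be arbitrarily dependent, no logarithmic factors occur, and the failure probability is exponentially small in $m$. Independent columns and random flats lose only a constant factor. Square matrix blocks of dimension $\ell$ have $m$ of order $\sqrt\ell$, and this loss is unavoidable. We also prove a fourth-moment inequality for all irreducible holonomy groups, with the sharp constant 15. As an application, the subspace cubic Newton method converges at a rate whose leading term is the Nyström error bound, with no explicit dependence on the dimension.

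## 1. Introduction

Second-order optimization and statistics on a $d$-dimensional Riemannian manifold $\mathcal M$ often require a self-adjoint positive semidefinite (PSD) operator $H$ on a tangent space, such as a Hessian or a covariance. For a subspace $\Xi\subset \mathrm T_x\mathcal M$ with orthogonal projection $\Pi_\Xi$, the Nyström approximation
$$H_\Xi=H\Pi_\Xi(\Pi_\Xi H\Pi_\Xi)^\dagger\Pi_\Xi H$$
is built from only $\dim\Xi$ applications of $H$.

Nie, Gao, Han, Jawanpuria, Mishra and Wen [1] developed this construction on manifolds. They express it through a sketching operator, of which only the range $\Xi$ matters. Under their Haar–Grassmann condition, $\Xi$ is uniform among $\ell$-dimensional subspaces. They recover the Gaussian estimate of [2, 3], which for $\ell\ge8$ gives
$$\mathbb E\|H-H_\Xi\|_{\rm op}\le \frac C\ell\sum_{j>\ell/4}\lambda_j(H).\tag{1.1}$$
Their geometric reason for this condition is that it survives isometric transport.

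Compatibility with parallel transport is, however, much weaker than uniformity. It requires only invariance under the holonomy group. On the symmetric positive definite (SPD) and Grassmann manifolds used in the experiments of [1], this group is far smaller than $\mathrm{SO}(d)$. Random rank-one tangent vectors, random flats and randomly rotated matrix blocks are all compatible, and they are cheaper than Haar–Grassmann sketches. Rank-one directions and blocks already appear in Riemannian algorithms [4, 5]. How accurate is a general transport-compatible sketch, and which geometric quantity controls its accuracy?

Euclidean theory answers this in special cases. Sharp constants are known for rotation-invariant sketches [6]. Independent columns with moment bounds can be treated by matrix concentration [7] or by the small-ball method [8]. For independent rank-one (Khatri–Rao) columns, Camaño, Epperly, Meyer and Tropp [9] obtain constant-factor trace-norm error with sketch size proportional to the target rank, and Beretta and Musco [10] analyze the subspace embedding property. These analyses use full rotation invariance or independence. A general compatible sketch has neither: it may be an arbitrary fixed subspace moved by a single random holonomy.

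### 1.1. Main contributions

We assign to each tangent subspace a *curvature-adjusted size* $m(\Xi)\in[1,\dim\Xi]$. It equals $\dim\Xi$ unless the manifold is locally symmetric of rank at least two. In that case it is the value of a semidefinite program, and
$$m(\Xi)\ge\frac{\dim\Xi}{\max\{1,\|\mathrm{Ric}_{\Xi}\|_{\rm op}/\Lambda\}}.$$
Here $\mathrm{Ric}_\Xi$ is the curvature tensor traced over $\Xi$, and $\Lambda$ is the largest absolute sectional curvature.

Our main result is Theorem 2.9. Let $\Xi$ be the span of one or more independent transport-compatible sketches on an irreducible manifold, whose adjusted sizes sum to at least $m$. Then
$$\|H-H_\Xi\|_{\rm op}\le\frac Cm\sum_{j>cm}\lambda_j(H)\quad\text{with probability at least }1-Ce^{-cm}.$$
The constants do not depend on the manifold, the sketch or the operator. In particular, a bound of the order (1.1) holds for any $\ell$ independent compatible directions, and for a single random $\ell$-dimensional flat. Proposition 3.1 shows that the dependence on $m$ is sharp and that $m$ cannot be replaced by $\dim\Xi$.

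For independent directions we also obtain explicit constants. Theorem 2.13 shows that every one-dimensional projection of an irreducible holonomy orbit has kurtosis at most 15, and that 15 is optimal.

Finally, we analyze the subspace cubic Newton method with any of these sketches. The global bound of [1] has leading coefficient $L_2d/\ell$, where $L_2$ bounds the Hessian. Theorem 4.3 replaces it by $m^{-1}\sum_{j>cm}\lambda_j$.

### 1.2. Organization

Section 2 defines the adjusted size and proves the error bounds. Section 3 treats SPD and Grassmann manifolds in coordinates and proves sharpness. Section 4 gives the application to optimization, and Section 5 concludes. The appendices contain the fourth-moment computation and the convergence proofs.

### 1.3. Notation

The manifold is connected and $d\ge2$. We fix $x$ and write $T=\mathrm T_x\mathcal M$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The eigenvalues $\lambda_j(H)$ are in decreasing order. The effective dimension of $H$ at level $\nu>0$ is
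$$d_H(\nu)=\operatorname{tr}\big(H(H+\nu\,\mathrm{Id})^{-1}\big).$$
For a random variable or vector $Z$, we put $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Constants with subscripts stay fixed.

## 2. Transport-compatible Nyström approximation and its properties

This section defines the sketches and their adjusted size, records their basic properties, and then bounds the approximation error.

### 2.1. Transport-compatible sketching

Let $K\subset\mathrm{SO}(T)$ be the restricted holonomy group. It consists of the Levi-Civita parallel transports around contractible loops at $x$, and it is compact and connected. If a family of sketch distributions is preserved by parallel transport along all paths, then its member at $x$ is $K$-invariant. This is the only property we use.

**Definition 2.1** (Transport-compatible sketch). A random subspace $\Xi\subset T$ is *transport compatible* if $k\Xi$ has the same law as $\Xi$ for every $k\in K$.

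We assume that $\mathcal M$ is *irreducible*, meaning that $K$ acts irreducibly on $T$. For Haar-distributed $k\in K$ and self-adjoint $Q$, Schur's lemma gives
$$\mathbb E[kQk^*]=\frac{\operatorname{tr}Q}{d}\,\mathrm{Id}.\tag{2.1}$$

The Berger–Simons theorem [11, 12] leaves two cases.

- **Transitive case:** $K$ acts transitively on the unit sphere of $T$.
- **Symmetric case:** $\mathcal M$ is locally symmetric of rank at least two, and $K$ acts as the identity component of the isotropy group.

In the symmetric case all sectional curvatures have the same sign. Let $J_u=\pm R(\cdot,u)u$ be the Jacobi operator, with the sign that makes it PSD, and let $\Lambda=\max_{|u|=1}\|J_u\|_{\rm op}$. For a PSD operator $W=\sum_iw_ib_ib_i^*$, define
$$\mathrm{Ric}_W=\sum_iw_iJ_{b_i},\qquad\text{so that}\qquad\langle u,\mathrm{Ric}_Wu\rangle=\operatorname{tr}(WJ_u).$$
We abbreviate $\mathrm{Ric}_{\Pi_\Xi}$ to $\mathrm{Ric}_\Xi$.

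**Definition 2.2** (Curvature-adjusted size). An operator $W$ is *admissible* if $0\preceq W\preceq\mathrm{Id}$ and, in the symmetric case, $\mathrm{Ric}_W\preceq\Lambda\,\mathrm{Id}$. Set
$$m(\Xi)=\max\{\operatorname{tr}W:\ W\text{ admissible},\ \operatorname{range}W\subset\Xi\}.$$

Admissibility is unchanged by rescaling the metric or conjugating $W$ by an element of $K$.

### 2.2. Basic properties

The first proposition shows that only curvature inside a sketch can reduce its size.

**Proposition 2.3.** *The function $m$ is $K$-invariant and increases with the subspace. Let $\dim\Xi=\ell\ge1$.*

1. *We have $1\le m(\Xi)\le\ell$. In the transitive case $m(\Xi)=\ell$. In the symmetric case $m(\Xi)\ge\ell/\max\{1,\|\mathrm{Ric}_\Xi\|_{\rm op}/\Lambda\}$.*
2. *If $\Xi$ is flat, meaning that all its planes have zero sectional curvature, then $m(\Xi)=\ell$.*

*Proof.* Invariance and monotonicity follow from the definition. For (1), take $W$ to be a rank-one projection or a multiple of $\Pi_\Xi$.

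For (2), only the symmetric case needs an argument. A flat subspace lies in a maximal abelian subspace $\mathfrak a$. For $u\in\mathfrak a$, the operator $J_u$ vanishes on $\mathfrak a$ and acts on the root space of a restricted root $\alpha$ as $\langle\alpha,u\rangle^2$ [13]. Thus $\mathrm{Ric}_\Xi$ acts there as $|\Pi_\Xi\alpha|^2\le|\alpha|^2\le\Lambda$, and $\Pi_\Xi$ is admissible. ∎

The next proposition is the standard description of the error through the vectors that the sketch misses.

**Proposition 2.4.** *For every PSD operator $H$ and subspace $\Xi$,*
$$\|H-H_\Xi\|_{\rm op}=\max\{|H^{1/2}z|^2:\ |z|\le1,\ H^{1/2}z\perp\Xi\}.$$

*Proof.* We have $H-H_\Xi=H^{1/2}\Pi_ZH^{1/2}$ with $Z=(H^{1/2}\Xi)^\perp$. Its norm is $\|H^{1/2}\Pi_Z\|_{\rm op}^2$. ∎

### 2.3. Approximation errors

We first reduce the error bound to two scalar estimates. Say that a random PSD operator $A$ has *strength* $m\ge1$, with constants $c_0,C_0$, if
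$$\mathbb E\,e^{-\langle v,Av\rangle}\le e^{-c_0m}\qquad\text{for all unit }v,\tag{L}$$
$$\big\|\sqrt{\operatorname{tr}(SA)}\big\|_q\le C_0\big(\sqrt{ms}+\sqrt{qs}+q\big)\qquad\text{for all }q\ge2,\ 0\preceq S\preceq\mathrm{Id},\ s\ge\operatorname{tr}S.\tag{U}$$
The following step uses no geometry. It is in the spirit of Klartag and Vershynin [14], who pass from small-ball estimates to bounds on random sections.

**Proposition 2.5.** *Let $A_1,\dots,A_N$ be independent, with strengths $m_1,\dots,m_N$ and ranges contained in a random subspace $\Xi$. Put $m=\sum_i m_i$. There are $c_1,C_1>0$, depending only on $c_0,C_0$, such that $d_H(\nu)\le c_1m$ implies*
$$\mathbb P(\|H-H_\Xi\|_{\rm op}>\nu)\le C_1e^{-c_1m}.$$

*Proof.* Put $A=\sum_i A_i$, $S=H(H+\nu\,\mathrm{Id})^{-1}$ and $\sigma^2=8/(c_0m)$. Let $\gamma$ be an independent standard Gaussian vector, and let $\zeta=\sigma S^{1/2}\gamma$. Define
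$$I(A)=\mathbb E_\gamma\big[\mathbf 1_{\{|\zeta|\ge1\}}e^{-\langle\zeta,A\zeta\rangle}\big].$$
By independence and (L), we have $\mathbb E I(A)\le e^{-c_0m}$.

Suppose the error exceeds $\nu$. Proposition 2.4 gives $y_0=H^{1/2}z_0\perp\Xi$ with $|z_0|\le1$ and $|y_0|^2>\nu$. The unit vector $y=y_0/|y_0|$ satisfies $Ay=0$ and $y=S^{1/2}z$, where
$$z=(H+\nu\,\mathrm{Id})^{1/2}z_0/|y_0|,\qquad|z|^2\le2.$$
Let $t$ be the coordinate of $\gamma$ along $z$. Then $\zeta=\sigma ty/|z|+\zeta'$ with $\zeta'$ independent of $t$, and $\langle\zeta,A\zeta\rangle$ does not depend on $t$. If $|t|\ge\sqrt2/\sigma$ and $t\langle y,\zeta'\rangle\ge0$, then $|\zeta|\ge1$. Since $\mathbb P(t\ge a)\ge e^{-a^2}/3$ for $a\ge0$, Jensen's inequality gives
$$I(A)\ge\tfrac13\exp\big(-c_0m/4-\sigma^2\operatorname{tr}(SA)\big).\tag{2.2}$$

It remains to bound $\operatorname{tr}(SA)$. Suppose $\operatorname{tr}S\le s:=\delta m$, where $\delta$ is chosen below. We may assume $s\ge1$, since otherwise the claim holds by enlarging $C_1$. Markov's inequality and (U), with $q=\tau+2$, give
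$$\mathbb P\big(\operatorname{tr}(SA_i)>C_2(m_is+\tau s+\tau^2)\big)\le e^{-\tau}\qquad(\tau\ge0).$$
Hence $\operatorname{tr}(SA)$ is stochastically dominated by $C_2(ms+s\sum_i e_i+\sum_i e_i^2)$, where the $e_i$ are independent standard exponential variables.

Since $N\le m$, we have $\sum_i e_i\le4m$ and $\max_i e_i\le\delta m$ except with probability $e^{-m}+me^{-\delta m}$. Therefore $\operatorname{tr}(SA)\le9C_2\delta m^2$ except with that probability. Choose $\delta=c_0^2/(288C_2)$. Outside the exceptional event, an error above $\nu$ then forces $I(A)\ge e^{-c_0m/2}/3$ by (2.2). By Markov's inequality, the failure probability is at most
$$3e^{-c_0m/2}+e^{-m}+me^{-\delta m}.\qquad∎$$

We now show that a holonomy image of an admissible $W$, scaled by $d$, has strength $\operatorname{tr}W$. We use the following concentration theorem [15, Chapter 5]. Consider a product of groups of types $\mathrm{SO}$, $\mathrm{SU}$, $\mathrm U$ and $\mathrm{Sp}$, each of matrix size at least $n\ge2$, with the Frobenius metric. Its Haar measure satisfies a logarithmic Sobolev inequality with constant $C/n$. Consequently $\operatorname{Var}\varphi\le (C/n)\mathbb E|\nabla\varphi|^2$ for smooth $\varphi$. Moreover, every nonnegative $\varphi$ with Lipschitz constant $\kappa$ satisfies
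$$\|\varphi-\mathbb E\varphi\|_q\le C\kappa\sqrt{q/n},\qquad\mathbb P\big(\varphi^2<\tfrac14\mathbb E\varphi^2\big)\le C\exp\big(-cn\,\mathbb E\varphi^2/\kappa^2\big).\tag{2.3}$$

Let $U,U'\in\mathrm{SO}(n_1)$ and $V,V'\in\mathrm{SO}(n_2)$ be independent Haar matrices, with $n_1,n_2\ge2$. Put
$$X=\sqrt{n_1/2}\,(U-U'),\qquad Y=\sqrt{n_2/2}\,(V-V').$$
Functions of $X$, or of $Y$, satisfy the preceding inequalities with $n=1$. As random vectors, $X$ and $Y$ are centered and have covariance at most twice the identity. The covariance equals the identity when the matrix size is at least three.

For a bilinear map $B$ from these two matrix spaces to a Euclidean space, let $(E_i)$ and $(F_j)$ be the matrix units and define
$$\mu=\sum_{i,j}|B(E_i,F_j)|^2,\qquad b_0=\max_{|\theta|=1}\sum_{i,j}\langle\theta,B(E_i,F_j)\rangle^2,$$
$$b_1=\max_{\|E\|_{\rm HS}=1}\sum_j|B(E,F_j)|^2,\qquad b_2=\max_{\|F\|_{\rm HS}=1}\sum_i|B(E_i,F)|^2.$$
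Part (1) of the next lemma is an analogue of moment bounds for vector-valued Gaussian chaos [16].

**Lemma 2.6.**

1. *For $q\ge2$, we have $\|B(X,Y)\|_q\le C\big(\sqrt\mu+\sqrt{q(b_1+b_2)}+q\sqrt{b_0}\big)$.*
2. *If $n_1,n_2\ge3$ and $b_0,b_1,b_2\le64$, then $\mathbb P(|B(X,Y)|^2<c\mu)\le Ce^{-c\mu}$.*

*Proof.* Write $B(X,Y)=LX$, where $L=\sum_jY_jL_j$ and $L_j=B(\cdot,F_j)$. Then $\|\sum_j L_j^*L_j\|_{\rm op}=b_1$ and $\|\sum_j L_jL_j^*\|_{\rm op}=b_0$. The map $Y\mapsto L$ has Lipschitz constant at most $\sqrt{b_2}$ into the Hilbert–Schmidt norm, and at most $\sqrt{b_0}$ into the operator norm. The variance inequality, applied to each entry of $L^*L$, gives
$$\mathbb E\|L^*L-\mathbb EL^*L\|_{\rm HS}^2\le C\,\mathbb E\sum_j\|L_j^*L\|_{\rm HS}^2\le Cb_0\mu.$$
Since $\mathbb EL^*L\preceq2\sum_j L_j^*L_j$, it follows that
$$\mathbb E\|L\|_{\rm op}^2\le2b_1+C\sqrt{b_0\mu},\qquad\mathbb E\operatorname{tr}\big((L^*L)^2\big)\le C(b_0+b_1)\mu.\tag{2.4}$$

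(1) Conditionally on $Y$, the $L^q$ norm of $|LX|$ is at most $C(\|L\|_{\rm HS}+\sqrt q\,\|L\|_{\rm op})$. Applying (2.3) in $Y$ to both terms yields
$$\|B(X,Y)\|_q\le C\Big(\sqrt\mu+\sqrt{qb_2}+\sqrt q\big(\sqrt{b_1}+(b_0\mu)^{1/4}+\sqrt{qb_0}\big)\Big).$$
Finally, $2\sqrt q\,(b_0\mu)^{1/4}\le\sqrt\mu+q\sqrt{b_0}$.

(2) Let $\bar L$ be $L$ with its singular values truncated at 1, and put $\Phi=\|\bar L\|_{\rm HS}$. By Mirsky's inequality for singular values, $\Phi$ is $8$-Lipschitz in $Y$. For $0<\theta\le1$ and $t\ge0$, we have $\min(t,1)\ge\theta t-\theta^2t^2$. Together with (2.4), this gives
$$\mathbb E\Phi^2\ge\theta\mu-C\theta^2\mu\ge c\mu$$
for a small universal $\theta$. By (2.3), $\Phi^2\ge c\mu$ except with probability $Ce^{-c\mu}$.

Condition on such a $Y$. The function $X\mapsto|\bar LX|$ is 1-Lipschitz, has second moment $\Phi^2$, and is at most $|LX|$. A second application of (2.3) finishes the proof. ∎

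The next lemma finds a bilinear action inside every large symmetric holonomy group. Its second part converts the curvature constraint into the bounds needed for $b_1$ and $b_2$. Operators on a subspace are extended by zero to its orthogonal complement.

**Lemma 2.7.** *Assume the symmetric case and $d>248$. There are integers $n_1,n_2\ge2$ and $\beta\in\{1,2,4\}$, a homomorphism $\pi:\mathrm{SO}(n_1)\times\mathrm{SO}(n_2)\to K$, and a subspace $T'\cong\mathbb R^{n_1}\otimes\mathbb R^{n_2}\otimes\mathbb R^\beta$ of dimension at least $d/4$, with the following properties.*

1. *The operator $\pi(U,V)$ acts on $T'$ as $U\otimes V\otimes I$. On all of $T$,*
$$\pi(U,V)-\pi(U',V)-\pi(U,V')+\pi(U',V')=(U-U')\otimes(V-V')\otimes I.$$
2. *For admissible $W$ and unit vectors $a\in\mathbb R^{n_1}$, $b\in\mathbb R^{n_2}$,*
$$\operatorname{tr}\big(W(aa^\top\otimes I\otimes I)\big)\le16,\qquad\operatorname{tr}\big(W(I\otimes bb^\top\otimes I)\big)\le16.$$
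3. *For $0\preceq Q\preceq\mathrm{Id}$, $Z\succeq0$ and Haar-distributed $k\in K$,*
$$\mathbb P\Big(\operatorname{tr}(QkZk^*)<\frac{\operatorname{tr}Q\,\operatorname{tr}Z}{4d}\Big)\le C\exp\Big(-c\min(n_1,n_2)\frac{\operatorname{tr}Q}{d}\Big).$$

*Proof.* Exceptional symmetric spaces have dimension at most 248. Cartan's classification [13, Chapter X] therefore leaves the following representations, where $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $\beta=\dim_{\mathbb R}\mathbb F$.

| Space $T$ | Group mapping onto $K$ | Action |
|---|---|---|
| $\mathbb F^{n_1\times n_2}$ | $\mathrm{SO}\times\mathrm{SO}$, $\mathrm U\times\mathrm U$ or $\mathrm{Sp}\times\mathrm{Sp}$ | $y\mapsto g_1yg_2^*$ |
| traceless Hermitian $n\times n$ over $\mathbb F$ | $\mathrm{SO}(n)$, $\mathrm{SU}(n)$ or $\mathrm{Sp}(n)$ | $y\mapsto gyg^*$ |
| skew-Hermitian $n\times n$ over $\mathbb R$ or $\mathbb H$ | $\mathrm{SO}(n)$ or $\mathrm{Sp}(n)$ | $y\mapsto gyg^*$ |
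| complex symmetric or skew-symmetric $n\times n$ | $\mathrm U(n)$ | $y\mapsto gyg^\top$ |

Use the real Frobenius inner product. In every row, up to a positive factor that does not affect admissibility,
$$J_uy=uu^*y+yu^*u-2uy^*u.\tag{2.5}$$
In this normalization $\Lambda\le4$.

(1) In the first row take $T'=T$ and $\pi(U,V)y=UyV^\top$. In the other rows put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\pi(U,V)$ be the action of $\operatorname{diag}(U,V)$, and let $T'$ consist of the matrices whose two diagonal blocks vanish. Such a matrix is determined by an arbitrary upper right block in $\mathbb F^{n_1\times n_2}$, and $d\le\beta n(n+1)/2\le4\beta n_1n_2$. Each diagonal block is moved by only one of $U$ and $V$, so the second difference annihilates it.

(2) In the first row let $u=ab^\top$. In the other rows let $u=(ab^\top\pm ba^\top)/\sqrt2\in T'$, where $a,b$ are viewed as orthogonal vectors in $\mathbb R^n$. Consider $y\in T'$ with defining block $aw^*$, where $w\in\mathbb F^{n_2}$ and $b^\top w=0$. Then $uy^*u=0$, and (2.5) gives $J_uy=y$ in the first row and $J_uy=y/2$ in the others. Since $J_u$ is PSD,
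$$aa^\top\otimes(I-bb^\top)\otimes I\preceq2J_u.$$
Add these inequalities for two orthogonal choices of $b$, and use $\operatorname{tr}(WJ_u)\le\Lambda\le4$. This proves the first bound. The second follows by exchanging the two factors.

(3) On the matrix group in the table, the function $\|Q^{1/2}kZ^{1/2}\|_{\rm HS}$ has Lipschitz constant at most $2\sqrt{\operatorname{tr}Z}$. Its second moment is $\operatorname{tr}Q\operatorname{tr}Z/d$ by (2.1). Apply (2.3). ∎

**Proposition 2.8.** *Let $W$ be admissible with $m=\operatorname{tr}W\ge1$, and let $k\in K$ be Haar distributed. Then $A=d\,k^*Wk$ has strength $m$, with universal constants.*

*Proof.* **Transitive case.** The vector $kv$ is uniform on the sphere. Jensen's inequality in the squared length of a standard Gaussian vector $\gamma$ gives
$$\mathbb E\varphi(\langle v,Av\rangle)\le\mathbb E\varphi(\langle\gamma,W\gamma\rangle)\qquad\text{for convex }\varphi.$$
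Hence $\mathbb Ee^{-\langle v,Av\rangle}\le\det(\mathrm{Id}+2W)^{-1/2}\le e^{-m/2}$, which is (L). Also $\|\langle v,Av\rangle\|_{q/2}\le C(m+q)$. The triangle inequality over the eigenvectors of $S$ gives (U).

**The bilinear map.** Assume now the symmetric case. If $d\le248$, then $\operatorname{tr}(SA)\le248s$, so (U) holds. If $d>248$, use Lemma 2.7. Take independent Haar elements $k_1,k_2\in K$, put $W_1=k_1^*Wk_1$ and $S_2=k_2Sk_2^*$, and define
$$B(X,Y)=W_1^{1/2}(X\otimes Y\otimes I)S_2^{1/2},$$
measured in the Hilbert–Schmidt norm. Let $S'$ be the operator on $\mathbb R^\beta$ obtained by compressing $S_2$ to $T'$ and tracing out the first two factors. For fixed $k_1,k_2$, we claim that
$$\mu=\operatorname{tr}\big(W_1(I\otimes I\otimes S')\big)\le m\operatorname{tr}S,\qquad b_0\le4,\qquad b_1,b_2\le64\operatorname{tr}S.\tag{2.6}$$

The formula for $\mu$ follows from $\sum_jF_jMF_j^\top=(\operatorname{tr}M)I$. The bound on $b_0$ holds because $W_1,S_2$ are contractions and the operators $E_i\otimes F_j\otimes I$ are orthogonal with squared norm $\beta$.

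For $\|E\|_{\rm HS}=1$, we have $\sum_j|B(E,F_j)|^2=\operatorname{tr}(W_1(\rho\otimes I_{n_2}))$, where $\rho$ is a PSD operator on $\mathbb R^{n_1}\otimes\mathbb R^\beta$ with trace at most $\operatorname{tr}S$. If $\rho_1$ is its partial trace over $\mathbb R^\beta$, then $\rho\preceq\beta\rho_1\otimes I_\beta$. Lemma 2.7(2), applied to $W_1$, gives $b_1\le64\operatorname{tr}S$. The same argument bounds $b_2$.

**Proof of (U).** By (2.1), $\mathrm{Id}=(d/\dim T')\,\mathbb E[k_2^*\Pi_{T'}k_2]$. Insert this identity between $k$ and $S^{1/2}$ in
$$\sqrt{\operatorname{tr}(SA)}=\sqrt d\,\|W^{1/2}kS^{1/2}\|_{\rm HS}.$$
The pair $(kk_2^*,k_2)$ has the same law as $(k_1\pi(U,V),k_2)$. Moreover, $\pi(U,V)\Pi_{T'}$ is the conditional expectation of $(U-U')\otimes(V-V')\otimes I$ given $U,V$. Two applications of Jensen's inequality give
$$\big\|\sqrt{\operatorname{tr}(SA)}\big\|_q\le8\sqrt{d/(n_1n_2)}\,\|B(X,Y)\|_q\le32\|B(X,Y)\|_q.$$
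Lemma 2.6(1), applied conditionally on $k_1,k_2$, and (2.6) prove (U).

**Proof of (L).** Put $S=vv^*$ and $\psi=\langle v,Av\rangle$. We have $\mathbb E\psi=m$ by (2.1), and $\mathbb E\psi^2\le Cm^2$ by (U). The Paley–Zygmund inequality gives $\mathbb Ee^{-\psi}\le1-c$, which proves (L) for $m$ below any fixed constant. It therefore suffices to show that, for $m>248$ and some universal $\varepsilon>0$,
$$\mathbb P(\psi\le\varepsilon m)\le Ce^{-cm}.\tag{2.7}$$

Here $d\ge m>248$. Equation (2.1) and Lemma 2.7(2) give
$$m/4\le\mathbb E\operatorname{tr}(W_1\Pi_{T'})\le16\min(n_1,n_2),$$
so $n_1,n_2\ge m/64>3$. By Lemma 2.7(3) applied to $k_2$, we have $\operatorname{tr}S'\ge1/16$ except with probability $Ce^{-cm}$. In that case $I\otimes I\otimes S'$ is a contraction with trace at least $d/256$. A second application, now to $k_1$, shows that $\mu\ge m/1024$ except with probability $Ce^{-cm}$.

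Fix $k_1,k_2$ with $\mu\ge m/1024$, and represent $k$ as $k_1\pi(U,V)k_2$. Let $p$ be the conditional probability that $\psi\le\varepsilon m$. We use the decoupling argument of Costello, Tao and Vu [17]. By two applications of the Cauchy–Schwarz inequality, this event holds simultaneously at $(U,V)$, $(U',V)$, $(U,V')$ and $(U',V')$ with probability at least $p^4$.

When it does, Lemma 2.7(1) and the triangle inequality give
$$2\sqrt{d/(n_1n_2)}\,|B(X,Y)|\le4\sqrt{\varepsilon m},$$
and hence $|B(X,Y)|^2\le4\varepsilon m$. For small universal $\varepsilon$, Lemma 2.6(2) and (2.6) imply $p^4\le Ce^{-cm}$. This proves (2.7). ∎

**Theorem 2.9** (Approximation error under transport-compatible sketching). *There are universal constants $c_*,C_*>0$ with the following property. Let $\mathcal M$ be irreducible. Let $\Xi_1,\dots,\Xi_N\subset\mathrm T_x\mathcal M$, with $N\ge1$, be independent transport-compatible sketches such that $\sum_im(\Xi_i)\ge m$ almost surely. Put $\Xi=\Xi_1+\dots+\Xi_N$. For every fixed PSD operator $H$ and every $\nu>0$ with $d_H(\nu)\le c_*m$,*
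$$\mathbb P\big(\|H-H_\Xi\|_{\rm op}>\nu\big)\le C_*e^{-c_*m}.$$

*Proof.* Replacing each $\Xi_i$ by $k_i^*\Xi_i$, with independent Haar elements $k_i$, does not change the joint law. Condition on the original subspaces and discard those that are zero. Choose maximizers $W_i$ in Definition 2.2. By Proposition 2.8, the independent operators $d\,k_i^*W_ik_i$ have strengths $m(\Xi_i)\ge1$. Proposition 2.5 applies. ∎

The next corollary restates the theorem in terms of the spectrum.

**Corollary 2.10.** *Under the same assumptions on the sketch, let $0\le r\le c_*m/2$ be an integer. With probability at least $1-C_*e^{-c_*m}$,*
$$\|H-H_\Xi\|_{\rm op}\le\frac2{c_*m}\sum_{j>r}\lambda_j(H).$$

*Proof.* Use $d_H(\nu)\le r+\nu^{-1}\sum_{j>r}\lambda_j(H)$. If the sum vanishes, let $\nu\downarrow0$. ∎

**Remark 2.11** (The SPD manifold). With the affine-invariant metric, the SPD manifold is the product of a line and an irreducible symmetric space. All our error bounds apply once the tangent direction $V_0$ of that line is added to the sketch. Indeed, $H'=H-H_{V_0}$ has range in $V_0^\perp$ and satisfies $0\preceq H'\preceq H$. The quotient rule for Schur complements gives $H-H_{V_0+\Xi}=H'-H'_\Xi$.

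**Remark 2.12** (Torsion). The conclusion for independent directions fails for general metric connections. Their holonomy can be any connected subgroup of $\mathrm{SO}(d)$ [18], including the irreducible copy of $\mathrm{SO}(3)$ in dimension $d=2j+1$. Let $v$ be the normalized real part of a highest weight vector. If $k$ tilts the polar axis by $\theta$, then
$$|\langle v,kv\rangle|\le\cos^{2j}(\theta/2)+\sin^{2j}(\theta/2).$$
For fixed $\ell$ and $j\to\infty$, the vectors $v,k_1v,\dots,k_\ell v$ are therefore orthonormal up to exponentially small errors. The operator $H=vv^*+\mathrm{Id}/d$ has trace 2, yet its Nyström error for the span of the $k_iv$ tends to 1.

### 2.4. Explicit constants for independent directions

We have not optimized the constants above. For independent directions, explicit constants follow from a sharp inequality, proved in Appendix A. Related fourth moments for unitary conjugation were computed by Zelditch [19].

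**Theorem 2.13** (Fourth moment of holonomy orbits). *On every irreducible manifold, all unit vectors $u,v\in T$ satisfy*
$$\mathbb E\langle u,kv\rangle^4\le\frac{15}{d(d+2)}$$
*for Haar-distributed $k\in K$. The constant 15 is optimal. It is approached on $\mathrm{SL}(n)/\mathrm{SO}(n)$ as $n\to\infty$.*

The proof of the next corollary adapts the expected-residual recursion used for randomly pivoted Cholesky [20].

**Corollary 2.14.** *Let $\Xi$ be spanned by $\ell$ independent transport-compatible lines. If $\ell\ge16\log\det(\mathrm{Id}+H/\nu)$, then*
$$\mathbb E[H-H_\Xi]\preceq\nu H(H+\nu\,\mathrm{Id})^{-1}.$$

*Proof.* Assume $H\ne0$. Let $R_j$ be the residual after $j$ lines, and put $\bar R_j=\mathbb ER_j$. If a unit vector $\xi$ spans the next line, then $R_{j+1}=R_j-R_j\xi\xi^*R_j/\langle\xi,R_j\xi\rangle$, with $0/0=0$. For all $w,z\in T$,
$$\frac{\langle w,R_j\xi\rangle^2}{\langle\xi,R_j\xi\rangle}\ge2d\langle w,R_j\xi\rangle\langle\xi,z\rangle-d^2\langle\xi,z\rangle^2\langle\xi,R_j\xi\rangle.$$
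By (2.1), Theorem 2.13 and the Cauchy–Schwarz inequality, the right side has expectation at least $2\langle w,\bar R_jz\rangle-15|z|^2\operatorname{tr}\bar R_j$. Taking $z=a\bar R_jw$ shows that, whenever $a\ge0$ and $15a\operatorname{tr}\bar R_j\le1$,
$$\bar R_{j+1}\preceq\bar R_j-a\bar R_j^2\preceq\bar R_j(\mathrm{Id}+a\bar R_j)^{-1}.$$

Put $S_t=H(\mathrm{Id}+tH)^{-1}$, $t_0=0$ and $t_{j+1}=t_j+1/(15\operatorname{tr}S_{t_j})$. Operator monotonicity of $y\mapsto y/(1+ay)$ gives $\bar R_j\preceq S_{t_j}$ by induction. Each step increases $\log\det(\mathrm{Id}+t_jH)$ by at least $\log(16/15)\ge1/16$. Hence $t_\ell\ge1/\nu$. ∎

## 3. Transport-compatible sketches with coordinate representations

This section evaluates the theorem for concrete sketches on the SPD and Grassmann manifolds.

### 3.1. Rank-one directions and random flats

At an SPD matrix $X=LL^\top$ of size $n$, let $q_1,\dots,q_\ell$ be unit vectors with $\ell<n$, and set
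$$\xi_i=(Lq_i)(Lq_i)^\top,\qquad\Xi=\operatorname{span}\{X,\xi_1,\dots,\xi_\ell\}.$$
Theorem 2.9 and Remark 2.11 apply with $m=\ell$ when the $q_i$ are independent and uniform. By Proposition 2.3, they also apply with $m=\ell$ when the $q_i$ form a uniform orthonormal frame. In the latter case $\Xi$ is flat, and
$$\operatorname{Exp}_X\Big(t_0X+\sum_it_i\xi_i\Big)=e^{t_0}\Big(X+\sum_i(e^{t_i}-1)\xi_i\Big).$$
A geodesically convex objective becomes an ordinary convex function of $(t_0,\dots,t_\ell)$.

This sketch occupies $O(n\ell)$ numbers, and its exact exponential costs $O(n^2\ell)$ operations. A Haar–Grassmann sketch occupies $O(n^2\ell)$ numbers, and its exact exponential requires a dense matrix exponential.

On the Grassmann manifold, at an orthonormal $Y\in\mathbb R^{n\times p}$, the corresponding directions are $a_ib_i^\top$ with $Y^\top a_i=0$. Independent uniform factors give $m=\ell$. So do two independent uniform orthonormal frames, for $\ell\le\min(p,n-p)$. Storage falls from $O(np\ell)$ to $O(n\ell)$.

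### 3.2. Matrix blocks and sharpness

Identify the tangent space of an irreducible real Grassmann manifold with $\mathbb R^{n_1}\otimes\mathbb R^{n_2}$, where $n_1,n_2\ge2$. The next proposition shows that the loss due to curvature really occurs.

**Proposition 3.1.** *Let $a\le b\le n_2$ and $Na<n_1$. Let $\Xi_1,\dots,\Xi_N$ be independent Haar holonomy images of $\mathbb R^a\otimes\mathbb R^b$. Then Theorem 2.9 applies with $m=Na$. On the other hand, there is a fixed orthogonal projection $H$ of rank $m+1$ such that $\|H-H_\Xi\|_{\rm op}=1$ for every outcome.*

*Proof.* The diagonal matrices in one block form a flat of dimension $a$, so $m(\Xi_i)\ge a$. Let $H$ project onto $\mathbb R^{Na+1}\otimes e_1$. Some unit vector $w\in\mathbb R^{Na+1}$ is orthogonal to the left factors of all $N$ blocks. Then $w\otimes e_1\perp\Xi$, and Proposition 2.4 applies. ∎

Thus the condition $d_H(\nu)\le c_*m$ cannot be relaxed to $d_H(\nu)\le m+1$, even when $\dim\Xi$ is much larger than $m$. A single square block of dimension $\ell$ succeeds at rank $c\sqrt\ell$ and fails at rank $\sqrt\ell+1$.

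### 3.3. A stored Haar–Grassmann sketch

A typical Haar–Grassmann sketch of small dimension can be drawn once and then refreshed by holonomy alone.

**Proposition 3.2.** *On the same manifold, let $\Xi$ be Haar uniform of dimension $\ell\le\min(n_1,n_2)$. Then $m(\Xi)\ge\ell/72$ with probability at least $1-Ce^{-cd}$.*

*Proof.* Span $\Xi$ by matrices $u_1,\dots,u_\ell$ with independent $\mathcal N(0,1/d)$ entries, and put $W=\sum_i\langle u_i,\cdot\rangle u_i$. Standard Gaussian norm bounds show that, with the stated probability, $\operatorname{tr}W\ge\ell/2$ and each of $W$, $\sum_i u_iu_i^\top$ and $\sum_i u_i^\top u_i$ has norm at most 9. Formula (2.5) gives $\Lambda\ge1$ and
$$\langle y,J_uy\rangle\le2\|u^\top y\|_{\rm HS}^2+2\|yu^\top\|_{\rm HS}^2.$$
Hence $W/36$ is admissible. ∎

The event in Proposition 3.2 does not involve $H$. The operator may therefore depend on the stored sketch, provided that the holonomy element is drawn afterward.

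## 4. Transport-compatible Nyström approximation in optimization

We now minimize a twice continuously differentiable function $f$ on a complete irreducible manifold, or on the SPD manifold as in Remark 2.11.

### 4.1. Randomized cubic Newton method

Write $g_x=\operatorname{grad}f(x)$ and $H_x=\operatorname{Hess}f(x)$. Following [1] and the Euclidean method [21], draw a sketch $\Xi^{(j)}$ at the iterate $x_j$ and set
$$\eta_j\in\operatorname*{arg\,min}_{\eta\in\Xi^{(j)}}\Big\{\langle g_{x_j},\eta\rangle+\tfrac12\langle\eta,H_{x_j}\eta\rangle+\tfrac M6|\eta|^3\Big\},\qquad x_{j+1}=\operatorname{Exp}_{x_j}(\eta_j).\tag{4.1}$$
We regularize the length of the step, so the method depends only on the range of the sketch.

The next proposition connects this step with the approximation error. The sketched Newton decrement is at least a fixed fraction of the full decrement with ridge parameter $\nu$.

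**Proposition 4.1.** *Let $\Xi$ be as in Theorem 2.9. Fix $g\ne0$ and $H\succ0$ with $d_H(\nu)\le c_*m-1$. With probability at least $1-C_*e^{-c_*m}$,*
$$\max_{0\ne u\in\Xi}\frac{\langle g,u\rangle^2}{\langle u,Hu\rangle}\ge\frac13\big\langle g,(H+\nu\,\mathrm{Id})^{-1}g\big\rangle.$$

*Proof.* Let $\delta$ be the left side, and let $\kappa=\langle g,(H+\nu\,\mathrm{Id})^{-1}g\rangle$. Put $H'=H+(3/\kappa)gg^*$. Eigenvalue interlacing gives $d_{H'}(\nu)\le c_*m$, so $\|H'-H'_\Xi\|_{\rm op}\le\nu$ with the stated probability.

Choose $u\in\Xi$ with $y:=g-Hu\perp\Xi$. Then $\langle u,Hu\rangle=\delta$. The Cauchy–Schwarz inequality gives $\langle y,z\rangle^2\le(\delta+\kappa/3)\langle z,H'z\rangle$ for all $z$. Proposition 2.4 now implies $|y|^2\le\nu(\delta+\kappa/3)$. Applying the same inequality to $g=Hu+y$ gives
$$\kappa\le\delta+|y|^2/\nu\le2\delta+\kappa/3.\qquad∎$$

### 4.2. Convergence analysis

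Fix a universal $m_0$ with $c_*m_0\ge3$ and $C_*e^{-c_*m_0}\le1/2$.

**Assumption 4.2.** The following conditions hold on a set $\mathcal U\subset\mathcal M$.

1. Conditionally on the past, each sketch satisfies the hypotheses of Theorem 2.9 with the same $m\in[m_0,d]$.
2. There is $\nu>0$ such that $H_x\succeq0$ and $d_{H_x}(\nu)\le c_*m/3$ for all $x\in\mathcal U$.
3. For all $x\in\mathcal U$ and $\eta\in\mathrm T_x\mathcal M$,
$$\big|f(\operatorname{Exp}_x\eta)-f(x)-\langle g_x,\eta\rangle-\tfrac12\langle\eta,H_x\eta\rangle\big|\le\tfrac M6|\eta|^3.$$

For PSD Hessians, condition (2) holds for any positive $\nu$ with
$$\nu\ge\frac6{c_*m}\sup_{x\in\mathcal U}\sum_{j>c_*m/6}\lambda_j(H_x).$$

**Theorem 4.3** (Global complexity). *Let $f$ be geodesically convex with minimizer $x^\star$. Suppose Assumption 4.2 holds on $\{f\le f(x_0)\}$, and that this set lies within distance $R$ of $x^\star$. Then, for all $j\ge1$,*
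$$\mathbb Ef(x_j)-f(x^\star)\le C\left(\frac{f(x_0)-f(x^\star)}{j^3}+\frac{\nu R^2}{j}+\Big(\frac dm\Big)^{3/2}\frac{MR^3}{j^2}\right).$$

The corresponding coefficients in [1] are $L_2d/\ell$ and $(d/\ell)^2$. If the Hessians have bounded trace, our leading coefficient is $O(1/m)$ in every dimension. A dimension-free leading term was obtained in Euclidean space with Krylov subspaces in [22]. Here the subspaces are drawn without using $f$.

**Theorem 4.4** (Local convergence). *Let $x^\star$ be a local minimizer. Suppose Assumption 4.2 holds near $x^\star$, with $H_x\succeq\mu\,\mathrm{Id}$ there for some $\mu>0$. For $x_0$ sufficiently close to $x^\star$,*
$$\mathbb Ef(x_j)-f(x^\star)\le\Big(1-\frac{\mu}{24(\mu+\nu)}\Big)^j\big(f(x_0)-f(x^\star)\big).$$

The local rate of [1] multiplies the spectral tail by an additional condition number, which is absent here. Rates of this form are known for Gaussian sketches [23]. Both theorems are proved in Appendix B.

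## 5. Conclusion and future work

On an irreducible manifold, every transport-compatible sketch satisfies a Gaussian-order Nyström bound at its curvature-adjusted size. Independent compatible directions and random flats attain the full size, so they can be chosen for computational convenience. Curved blocks can be much less accurate than their dimension suggests.

Three questions remain open. First, the bound is sharp for the families in Proposition 3.1, but we do not claim that $m(\Xi)$ is optimal for each individual subspace. In particular, in the symmetric case a single subspace has adjusted size at most a constant times the rank of the manifold, and our theorem reaches larger sizes through independent pieces. Second, the universal constants are not tuned, and practical values call for numerical study. Third, the holonomy must be independent of the operator. Reusing a sketch along a path that depends on it, with no new randomness, requires a different analysis.

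## Appendix A. Technical details for the fourth moment

*Proof of Theorem 2.13.* The fourth moment is the inner product of the projections of $u^{\otimes4}$ and $v^{\otimes4}$ onto the $K$-invariant tensors. By irreducibility, every invariant quartic is a multiple of $|y|^4$ plus an invariant harmonic quartic $h$. Below, expectations of polynomials are taken at a standard Gaussian vector in $T$. The symmetric tensor of $h$ has squared norm $\mathbb Eh^2/24$. For an orthogonal basis $(h_i)$ of the invariant harmonic quartics, we therefore have
$$\mathbb E\langle u,kv\rangle^4=\frac3{d(d+2)}+24\sum_i\frac{h_i(u)h_i(v)}{\mathbb Eh_i^2}.\tag{A.1}$$
In the transitive case the sum is empty.

In the symmetric case, every orbit meets a maximal abelian subspace $\mathfrak a$. Chevalley's restriction theorem identifies invariant polynomials with Weyl-invariant polynomials on $\mathfrak a$. Their gradients on $\mathfrak a$ are those of their restrictions, and their Laplacian is given by [24]
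$$\Delta=\Delta_{\mathfrak a}+\sum_{\alpha>0}m_\alpha\frac{\langle\alpha,\nabla\rangle}{\langle\alpha,y\rangle},$$
where $m_\alpha$ is the root multiplicity. By the degrees of the basic Weyl invariants, the sum in (A.1) is empty for $A_2$ and the exceptional root systems. It has two terms for $D_4$ and one term in all other cases.

For a homogeneous polynomial $Q$ of degree $j$, Gaussian integration by parts gives
$$j\,\mathbb EQ=\mathbb E\Delta Q,\qquad\mathbb E[|y|^2Q]=(d+j)\mathbb EQ.$$
If $Q$ is harmonic, then also $j\,\mathbb EQ^2=\mathbb E|\nabla Q|^2$.

In standard root coordinates, put $p_j=\sum_iy_i^j$ and $\kappa=\mathbb Ep_4/(d(d+2))$. Then $h=p_4-\kappa p_2^2$ is harmonic, and these identities give
$$\mathbb Eh^2=4d(d+2)D,\qquad D=\frac{\mathbb E|\nabla p_4|^2}{16d(d+2)}-(d+4)\kappa^2.$$
Its contribution to (A.1) is $6h(u)h(v)/(d(d+2)D)$.

**Types $B$, $C$, $BC$ and $D$ of rank $r$, including $A_3=D_3$.** Let $\beta\ge1$ be the multiplicity of $e_i\pm e_j$, and let $\beta'$ be the total multiplicity of $e_i$ and $2e_i$. Only the total multiplicity along each root line enters the computation. For $r=2$, a rotation by $\pi/4$ therefore lets us assume $\beta'\ge\beta$.

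Put $b=1+\beta'+\beta(r-1)$ and $a=b+2+\beta(r-1)$. Then $d=rb$, and
$$\Delta p_4=4ap_2,\qquad\Delta p_6=6(a+2-\beta)p_4+6\beta p_2^2,\qquad|\nabla p_4|^2=16p_6.$$
Hence $\kappa=a/(d+2)$ and $D=(1-\kappa)(\beta+2\kappa)$. Since $b-\beta\ge1+\beta$,
$$\kappa-\frac1r=\frac{(r-1)(\beta+2/r)}{d+2}\le\frac{(r-1)(b-\beta)}{d+2}=1-\kappa.$$
On the unit sphere $1/r\le p_4\le1$, so $h^2\le(1-\kappa)^2\le D$. Thus $h$ contributes at most $6/(d(d+2))$.

Type $D_4$ occurs for $T=\mathbb R^{4\times4}$ and $T=\mathfrak{so}(8)$. The second harmonic quartic is the determinant or the Pfaffian. It is orthogonal to $h$, because it changes sign under a reflection that preserves $h$. It restricts to $y_1y_2y_3y_4$, so its square is at most $1/256$ on the sphere. Its second moment is 24 for $d=16$ and 105 for $d=28$. It therefore contributes less than $2/(d(d+2))$.

**Type $A_{n-1}$ with $n\ge5$.** Let $\beta\ge1$ be the multiplicity, and put $\eta=\beta/2+1/n-1$. With $p_0=n$ and $p_1=0$,
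$$\frac{\Delta p_j}{j}=\frac\beta2\sum_{i=0}^{j-2}p_ip_{j-2-i}-(j-1)\eta\,p_{j-2},\qquad\frac{|\nabla p_j|^2}{j^2}=p_{2j-2}-\frac{p_{j-1}^2}{n}.$$
In particular, $p_3$ is harmonic. We obtain
$$\mathbb Ep_4=(\beta n-3\eta)d,\qquad\mathbb Ep_6=(\beta n-5\eta)\mathbb Ep_4+\tfrac\beta2d(d+2),\qquad\mathbb Ep_3^2=3\mathbb Ep_4-\tfrac3nd(d+2).$$
Substitution gives
$$\kappa=\frac{\beta(n-3/2)+3-3/n}{\beta n(n-1)/2+n+1},\qquad D=\frac\beta2+\frac3{n^2}-\Big(\beta-2+\frac5n\Big)\kappa-2\kappa^2.$$
Comparing the coefficients of $\beta$ and the remaining terms separately shows that $\kappa\le2/5$ for $n\ge5$. Therefore
$$2D-(1-\kappa)^2=(\beta-1)(1-2\kappa)+\frac6{n^2}+\kappa\Big(4-\frac{10}n-5\kappa\Big)\ge0.$$
On the sphere $h^2\le(1-\kappa)^2\le2D$, so $h$ contributes at most $12/(d(d+2))$. This proves the inequality.

For sharpness, take $\beta=1$ and $u=v$ proportional to $e_1e_1^\top-I/n$. As $n\to\infty$, we have $h(u)\to1$ and $D\to1/2$. The constant in (A.1) tends to $3+12=15$. ∎

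## Appendix B. Technical details for the convergence rates

By Assumption 4.2(3), the change in $f$ is at most the minimum of the model in (4.1). In particular, no step increases $f$. At the current point $x$, write $g=g_x$, $H=H_x$ and $\epsilon=f(x)-f(x^\star)$.

*Proof of Theorem 4.3.* Assume $\epsilon>0$. Choose $w$ with $\operatorname{Exp}_xw=x^\star$ and $|w|\le R$. Convexity gives $a:=-\langle g,w\rangle\ge\epsilon$.

For $\lambda>0$, put $\nu'=\nu+3\lambda d/(c_*m)$. Then
$$d_{H+\lambda\mathrm{Id}}(\nu')\le d_H(\nu)+\lambda d/\nu'\le2c_*m/3\le c_*m-1.$$
Put $Q=\langle w,Hw\rangle+\nu R^2$, and choose $\lambda$ so that $\lambda(1+3d/(c_*m))R^2=Q$. The Cauchy–Schwarz inequality gives
$$\big\langle g,(H+(\lambda+\nu')\mathrm{Id})^{-1}g\big\rangle\ge\frac{a^2}{2Q}.$$
By Proposition 4.1, with probability at least $1/2$ the sketch contains a vector $u$ with $\langle g,u\rangle=-a$ and $\langle u,(H+\lambda\mathrm{Id})u\rangle\le6Q$. Consequently,
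$$\langle u,Hu\rangle\le6Q,\qquad|u|^2\le6Q/\lambda\le C(d/m)R^2.$$

Let $0<\theta\le1/12$. Convexity gives $f(\operatorname{Exp}_x(12\theta w))\le f(x)$. Assumption 4.2(3) then implies
$$3\theta^2\langle w,Hw\rangle\le\theta a/2+12M\theta^3R^3.$$
The model value at $\theta u$ is therefore at most
$$-\theta\epsilon/2+3\theta^2\nu R^2+C\theta^3(d/m)^{3/2}MR^3.$$
Writing $\epsilon_j=\mathbb Ef(x_j)-f(x^\star)$, we obtain
$$\epsilon_{j+1}\le(1-\theta/4)\epsilon_j+3\theta^2\nu R^2+C\theta^3(d/m)^{3/2}MR^3.$$

Take $\theta=12/(j+144)$ and $\omega_j=(j+141)(j+142)(j+143)$. Then $\omega_{j+1}(1-\theta/4)=\omega_j$, so
$$\omega_{j+1}\epsilon_{j+1}\le\omega_j\epsilon_j+C(j+1)\nu R^2+C(d/m)^{3/2}MR^3.$$
Summing and using $\omega_j\ge j^3$ proves the theorem. ∎

*Proof of Theorem 4.4.* Every step satisfies $|\eta|\le2|g|/\mu$ and does not increase $f$. A sufficiently small sublevel neighborhood of $x^\star$ therefore contains all iterates that start in it. Put $\kappa=\langle g,H^{-1}g\rangle$. Since $\epsilon=(1/2+o(1))\kappa$ as $x\to x^\star$, we may assume $\epsilon\le\kappa$ on this neighborhood.

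Let $u$ minimize the quadratic part of the model on the sketch, and put $\delta=\langle u,Hu\rangle\le\kappa$. After shrinking the neighborhood, the model value at $u$ is at most
$$-\frac\delta2+\frac M6\Big(\frac\delta\mu\Big)^{3/2}\le-\frac\delta4.$$
By Proposition 4.1, $\delta\ge\mu\kappa/(3(\mu+\nu))$ with probability at least $1/2$. The conditional expected decrease is thus at least $\mu\epsilon/(24(\mu+\nu))$. Iterating proves the theorem. ∎
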